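\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hW}{\hat W}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\df}{\mathrm{df}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{When Model Compression Improves Population Risk:\\ A Fast-Rate Tradeoff and an Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression raises the training error of a model and can nevertheless lower its population risk. Bu, Gao, Zou and Veeravalli explained this with a generalization bound of order $\sqrt{R/n}$ for a model compressed to $R$ nats. We prove that a compressor on the distortion-rate curve has generalization error $O(R/n)$, however badly it underfits. This holds for every bounded mixable loss and every family of data distributions, with no dependence on dimension. The order is optimal, and for continuous losses on compact spaces mixability is necessary. It follows that compressing for training error alone comes within $O(R/n)$ of the population risk of an oracle that has the same rate and knows the data distribution. For Gaussian linear regression with a fixed design we obtain an exact criterion, valid for every prior with finite second moment. Rate-distortion optimal compression improves on least squares at some rate if and only if the Bayes estimator has less than half the excess risk of least squares.
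\end{abstract}

\section{Introduction}

Trained neural networks are routinely quantized or pruned before they are deployed. The compression algorithm is usually asked only to keep the training loss small within a budget of bits. Even so, the compressed network sometimes predicts better than the original \cite{choi}.

Bu, Gao, Zou and Veeravalli \cite{bu} proposed an explanation. Compression to $R$ nats raises the empirical risk by at least the distortion-rate function $D(R)$, and it bounds the generalization error on $n$ samples by $O(\sqrt{R/n})$. The population risk improves when more is saved in generalization error than is lost in empirical risk.

Since one side of this tradeoff is an upper bound, two questions remain. How large is the generalization error of a good compressor? For which problems does the improvement actually occur? The linear regression example in \cite{bu} leaves the second question open, because the compressor analyzed there knows the true weights.

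\subsection{Contributions}

We first show that the square root comes from inefficient compression. Suppose that a compressor of rate $R$ has distortion $D(R)+\epsilon$. For a bounded mixable loss, Theorem \ref{thm:fast} gives
\[
|\text{generalization error}|\le \frac{cR}{n}+\sqrt{\frac{c\,\epsilon R}{n}},
\]
where $c$ depends only on the loss. This covers the square loss and the bounded cross-entropy loss for ensembles of neural networks, with no assumption on the data distribution. The order $R/n$ cannot be improved (Proposition \ref{prop:tight}), and it characterizes mixable losses (Theorem \ref{thm:iff}).

The tradeoff of \cite{bu} then becomes an equality up to $cR/n$. Within the same error, a compressor designed for training error matches an oracle with unlimited data (Theorem \ref{thm:oracle}).

For linear regression we answer the second question exactly (Theorem \ref{thm:half}). One number, the ratio $\kappa$ of the Bayes excess risk to the excess risk of least squares, decides the outcome. If $\kappa<1/2$, optimal compression helps at every sufficiently high rate. If $\kappa\ge1/2$, it helps at no rate. The same threshold holds for Euclidean compression of the weights under a high-dimensional random design (Theorem \ref{thm:random}).

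All risks in this paper are expectations, averaged over a prior on learning problems. We make no claim about computational efficiency.

\subsection{Related Works}

Rate distortion theory was applied to model compression in \cite{gao,bu}. The generalization bound used in \cite{bu} comes from \cite{russo,xu}.

Faster rates are known under Bernstein or central conditions \cite{zhang,grunwald,wu}. In terms of $R$, they bound the generalization error by $\alpha\Delta+O(R/(\alpha n))$ for $\alpha\in(0,1]$. Here $\Delta$ is the empirical risk in excess of that of the best \emph{uncompressed} hypothesis for the true distribution. When a single distribution is known in advance, that hypothesis costs no bits, so $\Delta\le\epsilon$ and these results give an upper bound of our form. When the compressor has to serve many distributions, $\Delta$ is typically of constant order at a fixed rate, and they give $n^{-1/2}$. Theorem \ref{thm:fast} replaces $\Delta$ by $\epsilon$, which vanishes along the whole distortion-rate curve.

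Hafez-Kolahi et al.\ \cite{hafez} compare the best population risks attainable at rate $R$ from $n$ samples and from the true distribution. They bound the difference by the square root of a conditional mutual information, and show that it vanishes under posterior consistency. Theorem \ref{thm:oracle} bounds it by $cR/n$ for mixable losses.

Several tools in our proofs are borrowed. Mixability is due to Vovk \cite{vovk}, and its links to the Bernstein and central conditions are developed in \cite{erven}. Averaging two predictors to exploit curvature appears in \cite{lee,audibert}, and symmetrization with a quadratic offset in \cite{liang}. For Gibbs algorithms, inequality \eqref{eq:rerun} below also follows from the identity of Aminian et al.\ \cite{aminian}. The new step is to compare a compressor with two modifications of itself, so that the slope of $D$ cancels.

Finally, compression is known to act as a denoiser. At the distortion level that matches the noise, a good code produces a posterior sample, which has twice the Bayes squared error \cite{donoho,weissman,song}. This is the point $R=R_*$ of Theorem \ref{thm:half}, and it accounts for the ``if'' direction there. Song et al.\ \cite{song} list other distortion levels as an open direction. To our knowledge, the converse over all rates is new. Codes designed directly for estimation error are a different object and are studied in \cite{wolf,zhu}.

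\section{Preliminaries}

{\bf Notation:} All spaces are standard Borel. Information is measured in nats, $h$ is differential entropy, and $\|\cdot\|$ is the Euclidean norm. We write $x_-=\max\{-x,0\}$.

\subsection{Generalization Error}

Let $\ell:\mathcal W\times\mathcal Z\to\mathbb R^+$ be a measurable loss. A distribution $\mu$ on $\mathcal Z$ is drawn from an arbitrary prior $\Pi$. Given $\mu$, the sample $S=(Z_1,\dots,Z_n)$ is i.i.d.\ from $\mu$. Define
\[
L_\mu(w)=\E_{Z\sim\mu}[\ell(w,Z)],\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
A model $W$ trained on $S$ has generalization error $\gen(W)=\E[L_\mu(W)-L_S(W)]$, where the expectation includes $\mu$.

The prior describes the problems that a compressor has to serve. It may be a point mass, as in \cite{bu}. In that case, however, a compressor can output a population risk minimizer at rate zero.

\subsection{Review of Rate Distortion Theory}

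A \emph{compressor of rate $R$} is a kernel $P_{\hW|S}$ with $I(S;\hW)\le R$. This includes every post-processing of a pre-trained model $W$ with $I(W;\hW)\le R$. It also includes methods that consult the training data again, for example through a Hessian. The distortion-rate function is
\[
D(R)=\inf_{I(S;\hW)\le R}\E[L_S(\hW)-L_S(W)].
\]
The \emph{gap} of a compressor of rate $R$ is $\epsilon=\E[L_S(\hW)-L_S(W)]-D(R)$. We call the compressor \emph{optimal} if $\epsilon=0$. Optimality refers only to the empirical risk.

Mutual information is convex in the kernel, so $D$ is convex and nonincreasing. For each $R>0$ there is therefore a slope $s\ge0$ such that
\begin{equation}\label{eq:slope}
D(r)\ge D(R)-s(r-R)\qquad\text{for all } r\ge0.
\end{equation}
Applying this to the kernel $P_{V|S}$ gives the following lemma.

\begin{lemma}\label{lem:compare}
Let $\hW$ have rate $R>0$ and gap $\epsilon$. If $V\in\mathcal W$ is jointly distributed with $S$ and $I(S;V)\le r$, then
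\[
\E[L_S(V)-L_S(\hW)]\ge-\epsilon-s(r-R).
\]
\end{lemma}

\subsection{Mixable Losses}

We need mixability only for pairs of models.

\begin{definition}
The loss is $\eta$-mixable, for $\eta>0$, if there is a kernel $\nu(\cdot\,|w,w')$ on $\mathcal W$ such that, for all $w,w',z$,
\begin{equation}\label{eq:mix}
\int\ell(u,z)\,\nu(du|w,w')\le-\frac1\eta\ln\frac{e^{-\eta\ell(w,z)}+e^{-\eta\ell(w',z)}}2 .
\end{equation}
\end{definition}

Suppose that $\mathcal W$ is closed under averaging two predictors, as is the set of finite weighted ensembles of networks. Then the average satisfies \eqref{eq:mix} with $\eta=1$ for cross-entropy. It does so with $\eta=1/2$ for the square loss with predictions and labels in $[0,1]$.

\begin{lemma}\label{lem:curv}
Let $\ell\in[0,B]$ be $\eta$-mixable, and put $b=B+4/\eta$. Then
\[
\int\ell(u,z)\,\nu(du|w,w')\le\frac{\ell(w,z)+\ell(w',z)}2-\frac{(\ell(w,z)-\ell(w',z))^2}{2b}.
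\]
\end{lemma}

The proof is in Appendix \ref{app:curv}.

\section{Optimal Compression Generalizes at a Fast Rate}

\subsection{Generalization Error Bound in Terms of the Gap}

\begin{theorem}\label{thm:fast}
Let $\ell\in[0,B]$ be $\eta$-mixable, and put $c=8B+32/\eta$. For every prior $\Pi$, every $n$, and every compressor of rate $R$ and gap $\epsilon$,
\[
|\gen(\hW)|\le\frac{cR}n+\sqrt{\frac{c\,\epsilon R}n}.
\]
If the compressor is optimal, then $0\le\gen(\hW)\le cR/n$.
\end{theorem}

The proof runs the compressor a second time on fresh data. Replacing the model by the second run saves rate, and mixing the two runs saves distortion. Neither change can cross the distortion-rate curve.

\begin{proof}
If $R=0$, then $\hW$ is independent of $(\mu,S)$ and $\gen(\hW)=0$. Let $R>0$, and write
\[
g=\gen(\hW),\qquad J=I(\mu;\hW),\qquad N=I(S;\hW|\mu).
\]
The Markov chain $\mu\to S\to\hW$ gives $J+N=I(S;\hW)\le R$.

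Let $(S',\hW')$ be a conditionally independent copy of $(S,\hW)$ given $\mu$. Put
\[
\delta(z)=\ell(\hW',z)-\ell(\hW,z),\qquad v=\frac1n\sum_i\E[\delta(Z_i)^2].
\]
Since $\E L_S(\hW')=\E L_\mu(\hW)$, we have $\frac1n\sum_i\E\delta(Z_i)=g$. Exchanging the two runs gives $\frac1n\sum_i\E\delta(Z_i')=-g$ and $\frac1n\sum_i\E[\delta(Z_i')^2]=v$.

\emph{Step 1: symmetrization.} Let $\xi_i=\delta(Z_i)-\delta(Z_i')$. Fix $\mu$, and consider the product law under which $(S,S')$ is independent of $(\hW,\hW')$. Under this law the $\xi_i$ are independent and symmetric given the two models. As $\cosh x\le e^{x^2/2}$, the variable $\exp\sum_i(\lambda\xi_i-\lambda^2\xi_i^2/2)$ has mean at most one for every real $\lambda$.

The divergence of the true law from the product law, averaged over $\mu$, is $2N$. Under the true law, $\sum_i\E\xi_i=2ng$ and $\sum_i\E\xi_i^2\le4nv$. The Donsker--Varadhan inequality therefore gives $2n\lambda g-2n\lambda^2v\le2N$ for all $\lambda$. Hence
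\begin{equation}\label{eq:sym}
g^2\le 4vN/n .
\end{equation}

\emph{Step 2: replacing the model.} By data processing, $I(S;\hW')\le I(\mu;\hW')=J$. Lemma \ref{lem:compare} with $V=\hW'$ gives $g\ge-\epsilon+s(R-J)$, and so
\begin{equation}\label{eq:rerun}
sN\le g+\epsilon .
\end{equation}
In particular, $g\ge0$ when $\epsilon=0$.

\emph{Step 3: mixing the models.} Draw $V$ from $\nu(\cdot\,|\hW,\hW')$. The two models are conditionally independent given $S$, so
\[
I(S;V)\le I(S;\hW)+I(S;\hW')\le R+J .
\]
Lemmas \ref{lem:compare} and \ref{lem:curv} give
\[
-\epsilon-sJ\le\E[L_S(V)-L_S(\hW)]\le\frac g2-\frac v{2b},
\]
that is,
\begin{equation}\label{eq:merge}
v\le b\,(g+2\epsilon+2sJ).
\end{equation}

\emph{Step 4: eliminating the slope.} Multiply \eqref{eq:merge} by $N$ and apply \eqref{eq:rerun}:
\[
vN\le b\big[(g+2\epsilon)N+2J(g+\epsilon)\big]\le2bR\,(|g|+\epsilon).
\]
With \eqref{eq:sym}, this gives $g^2\le a(|g|+\epsilon)$ for $a=8bR/n=cR/n$. Solving the quadratic inequality yields $|g|\le a+\sqrt{a\epsilon}$.
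\end{proof}

\subsection{Tightness and Necessity of Mixability}

The order $R/n$ is attained at rates from one bit to $n$ bits.

\begin{proposition}\label{prop:tight}
For all integers $1\le k\le n$, there is a regression problem with square loss, and with predictions and labels in $[0,1]$, in which every optimal compressor of rate $k\ln2$ has $\gen(\hW)\ge k/(16n)$.
\end{proposition}

The assumption of mixability cannot be weakened either.

\begin{theorem}\label{thm:iff}
Let $\mathcal W$ and $\mathcal Z$ be compact metric spaces, and let $\ell$ be continuous. Then optimal compressors exist, and the following are equivalent.
\begin{enumerate}
\item[(a)] The loss is $\eta$-mixable for some $\eta>0$.
\item[(b)] There is a constant $C$ such that, for all $\Pi$, $n$ and $R$, every optimal compressor of rate $R$ has $\gen(\hW)\le CR/n$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix \ref{app:iff}.

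\section{Sharp Tradeoff between Generalization Error and Distortion}

\subsection{Comparison with an Oracle}

Consider an oracle that observes $\mu$ and minimizes the population risk directly, subject to the same rate. Its risk is
\[
L^*(R)=\inf_{P_{V|\mu}:\,I(\mu;V)\le R}\E L_\mu(V).
\]
Any $V$ available to the oracle can be drawn independently of $S$ given $\mu$. Then $I(S;V)\le R$ and $\E L_S(V)=\E L_\mu(V)$, so $\E L_S(W)+D(R)\le L^*(R)$. Conversely, a compressor of rate $R$ has $I(\mu;\hW)\le R$, so $L^*(R)\le\E L_\mu(\hW)$. Finally,
\[
\E L_\mu(\hW)=\E L_S(W)+D(R)+\epsilon+\gen(\hW).
\]
Together with Theorem \ref{thm:fast}, these relations prove the next result.

\begin{theorem}\label{thm:oracle}
Under the assumptions of Theorem \ref{thm:fast},
\[
\E L_S(W)+D(R)\le L^*(R)\le\E L_\mu(\hW)\le\E L_S(W)+D(R)+\Big(\sqrt\epsilon+\sqrt{cR/n}\Big)^2 .
\]
In particular, an optimal compressor satisfies $L^*(R)\le\E L_\mu(\hW)\le L^*(R)+cR/n$.
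\end{theorem}

Thus $cR/\alpha$ samples suffice to come within $\alpha$ of the oracle, whatever the size of the model. A square-root bound would require order $R/\alpha^2$ samples.

\subsection{Population Risk Improvement}

Subtracting $\E L_\mu(W)=\E L_S(W)+\gen(W)$ gives a sufficient condition and a necessary condition that differ by $cR/n$.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:fast}, let $W$ be any pre-trained model. If $\gen(W)>D(R)+cR/n$, every optimal compressor of rate $R$ strictly improves its expected population risk. If $\gen(W)\le D(R)$, no compressor of rate $R$ does.
\end{corollary}

\section{Example: Linear Regression}

In Gaussian linear regression, the existence of an improvement can be decided exactly. The loss is now unbounded, so Theorem \ref{thm:fast} does not apply directly. The proofs are in Appendices \ref{app:half} and \ref{app:random}.

\subsection{Exact Threshold for a Fixed Design}

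Let $Y=Xw^*+\zeta$, where $X\in\mathbb R^{n\times d}$ is fixed and has rank $d$, and $\zeta\sim\mathcal N(0,\sigma^2I_n)$. The weights $w^*$ are independent of $\zeta$ and have an arbitrary prior with finite second moment. After a linear change of coordinates, we may assume $X^\top X=nI_d$.

The sample is $S=Y$, and $L_S(w)=\|Y-Xw\|^2/n$. The population risk uses fresh responses at the same inputs. For the least squares solution $W$ and $\tau=\sigma^2/n$,
\[
W\,|\,w^*\sim\mathcal N(w^*,\tau I_d),\qquad L_S(w)=L_S(W)+\|w-W\|^2,\qquad L_\mu(w)=\sigma^2+\|w-w^*\|^2 .
\]
Least squares has excess risk $d\tau$ and generalization error $2d\tau$. Define
\[
\kappa=\frac{\E\|w^*-\E[w^*|W]\|^2}{d\tau}\in[0,1],\qquad R_*=I(w^*;W).
\]

\begin{theorem}\label{thm:half}
For every $R\ge0$, an optimal compressor exists, and the joint law of $(W,\hW)$ under it is unique. It satisfies
\begin{equation}\label{eq:lingen}
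0\le\gen(\hW)\le\frac{2\sigma^2}n\min\{d,4R\}
\end{equation}
and
\begin{equation}\label{eq:half}
\E[L_\mu(\hW)-L_\mu(W)]\ge(2\kappa-1)\,D(R).
\end{equation}
For $R\ge R_*$, equality holds in \eqref{eq:half} and $D(R)=d\tau e^{-2(R-R_*)/d}$.

Consequently, optimal compression strictly improves the expected population risk at some rate if and only if $\kappa<1/2$. In that case it does so at every rate $R\ge R_*$.
\end{theorem}

By \eqref{eq:lingen}, the generalization error of the compressed model never exceeds that of $W$. Unlike the corresponding bound in \cite{bu}, \eqref{eq:lingen} does not involve the diameter of the codebook.

\subsection{Random Design in High Dimension}

We now use the random design of \cite{bu} with identity covariance. The rows of $X$ are i.i.d.\ $\mathcal N(0,I_d)$, the population risk uses a fresh input, and $d/n\to\gamma\in(0,1)$. The coordinates of $\sqrt d\,w^*$ are i.i.d.\ from a fixed law $\pi$ with finite variance. The compressor sees only the least squares solution $W$. Its distortion is $\E\|\hW-W\|^2$, the objective of $K$-means, which in this setting differs from the increase in empirical risk.

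The limit is described by the scalar model
\begin{equation}\label{eq:scalar}
V=\theta+\sqrt{\tau_\infty}\,G,\qquad\theta\sim\pi,\quad G\sim\mathcal N(0,1),\quad\tau_\infty=\frac{\sigma^2\gamma}{1-\gamma},
\end{equation}
with $\theta$ and $G$ independent. This is the case $d=1$ of Theorem \ref{thm:half}. Denote its ratio by $\kappa_1$, its distortion-rate function by $D_1(r)$, and the left side of \eqref{eq:half} by $\Delta_1(r)$.

\begin{theorem}\label{thm:random}
Fix $r\ge0$, and consider sequences of kernels $P_{\hW|W}$ with $\limsup I(W;\hW)/d\le r$. Every such sequence has $\liminf\E\|\hW-W\|^2\ge D_1(r)$, and for some of them the distortion converges to $D_1(r)$. Whenever it does,
\[
\E[L_\mu(\hW)-L_\mu(W)]\to\Delta_1(r).
\]
This limit is negative for some $r$ if and only if $\kappa_1<1/2$.
\end{theorem}

\subsection{Evaluation for Two Priors}

\emph{Gaussian weights.} If $w^*\sim\mathcal N(0,\rho I_d)$ in the fixed design, then $\kappa=\rho/(\rho+\tau)$. Optimal compression helps only if $\rho<\tau$, that is, only if least squares is already worse than the zero model. The Gaussian test channel gives $\gen(\hW)=2d\tau(1-e^{-2R/d})$, so the constant $4$ in \eqref{eq:lingen} cannot be reduced below $2$.

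\emph{Two-valued weights.} Let the weights be independent and uniform on $\{\pm a\}$, and put $\lambda=a^2/\tau$. The posterior variance of a weight is $a^2\operatorname{sech}^2(aW_j/\tau)$, which gives
\[
\kappa=\lambda e^{-\lambda/2}\,\E\operatorname{sech}(\sqrt\lambda\,G)\le\lambda e^{-\lambda/2},\qquad R_*\le d\ln2 .
\]
For $\lambda\ge5$ we have $\kappa<1/2$. Compression to rate $R_*$ then multiplies the excess risk by at most $2\lambda e^{-\lambda/2}$. This agrees with the regression experiment in \cite{bu}, where an improvement was seen for weights placed near two values.

\section{Quantization Algorithms and the Fast Rate}

\subsection{Variable-Length Codes}

The compressors above can be realized by bit strings for a single model. We use the strong functional representation lemma \cite{li}. If $I(S;\hW)$ is at most $R_2=R/\ln2$ bits, there is a seed $U$, independent of $S$, such that $\hW$ is a function of $(S,U)$ and $H(\hW|U)\le R_2+\log_2(R_2+1)+4$ bits.

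Suppose that the seed is made public before training. Then $\hW$ has a prefix code of expected length at most $R_2+\log_2(R_2+1)+5$ bits. Its expected empirical and population risks are unchanged.

\subsection{Fixed-Size Codebooks}

Algorithms such as $K$-means fix the number of codewords and select the best one. This can lose the fast rate even when the codebook is globally optimal.

\begin{proposition}\label{prop:kmeans}
For every $n\ge16$, there is a problem with a $1/8$-mixable square loss in $[0,4]$ that has the following property. Among compressors taking at most $K=n+1$ values, every minimizer of $\E L_S(\hW)$ has $\gen(\hW)\ge1/(8\sqrt n)$.
\end{proposition}

The proof is in Appendix \ref{app:kmeans}. In the same problem, an optimal compressor of rate $\ln K$ has generalization error $O((\ln n)/n)$. The term involving $\epsilon$ in Theorem \ref{thm:fast} therefore cannot be dropped.

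This also limits what a regularizer, such as the diameter penalty of \cite{bu}, can achieve. It may help a compressor with a large gap. By Theorem \ref{thm:oracle}, it cannot beat an optimal compressor of the same rate by more than $cR/n$.

\section{Conclusion}

For bounded mixable losses, the distortion-rate function determines the population risk of an optimally compressed model up to $O(R/n)$. In Gaussian linear regression, optimal compression can improve the population risk exactly when more than half of the excess risk is removable. We do not know the best constant in \eqref{eq:lingen}, which lies between $2$ and $4$. It also remains open whether efficient algorithms can reach a small enough gap for neural networks.

\appendix

\section{Proof of Lemma \ref{lem:curv}}\label{app:curv}

Put $x=\eta|\ell(w,z)-\ell(w',z)|/2\le\eta B/2$. The right side of \eqref{eq:mix} equals the average of the two losses minus $\eta^{-1}\ln\cosh x$. It therefore suffices to show that $\ln\cosh x\ge x^2/(2+x)$.

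For $x\le3/2$, use $\ln\cosh x\ge x^2/2-x^4/12$ together with
\[
(1/2-x^2/12)(2+x)-1=x(6-2x-x^2)/12\ge0 .
\]
For $x\ge3/2$, use $\ln\cosh x\ge x-\ln2\ge x-6/7\ge x^2/(2+x)$. \qed

\section{Proofs of Proposition \ref{prop:tight} and Theorem \ref{thm:iff}}\label{app:iff}

H\"older's inequality gives $\E|U|\ge(\E U^2)^{3/2}/(\E U^4)^{1/2}$. In particular,
\begin{equation}\label{eq:moment}
\E U^4\le4(\E U^2)^2\quad\Longrightarrow\quad\E|U|\ge\tfrac12\sqrt{\E U^2}.
\end{equation}

\paragraph{Proposition \ref{prop:tight}.}
Let the input be uniform on $\{1,\dots,k\}$, let the label be an independent fair bit, and let $\mathcal W=[0,1]^k$. Every model has population risk at least $1/4$.

Put $T_x=\sum_{i:X_i=x}(Y_i-\frac12)$. Then $\E T_x^2=n/(4k)$ and
\[
\E T_x^4\le \frac{n}{16k}+\frac{3n^2}{16k^2}\le4(\E T_x^2)^2 ,
\]
so $\E|T_x|\ge\frac14\sqrt{n/k}$. Let $a=\frac14\sqrt{k/n}$. At input $x$, predict $\frac12+a$ if $T_x\ge0$ and $\frac12-a$ otherwise. This compressor has rate $k\ln2$, and its expected empirical risk is
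\[
\frac14+a^2-\frac{2a}n\sum_x\E|T_x|\le\frac14-\frac k{16n}.
\]
An optimal compressor has no larger expected empirical risk. \qed

\paragraph{Theorem \ref{thm:iff}.}
The joint laws of $(S,\hW)$ with a given first marginal form a weakly compact set. On this set the expected empirical risk is continuous and mutual information is lower semicontinuous. Hence optimal compressors exist. The loss is bounded by some $B>0$, and Theorem \ref{thm:fast} shows that (a) implies (b).

Assume (b), and increase $C$ if necessary so that $C\ge B$. Let $\Pi$ be a point mass at an arbitrary $\mu$, and let $w_\mu$ minimize $L_\mu$. Fix $w\in\mathcal W$. Put $A=\ell(w,Z)-\ell(w_\mu,Z)$, with mean $m\ge0$ and variance $u\le B^2$. Let $T_n$ be the sum of the values of $A$ on $S$.

Selecting the better of $w$ and $w_\mu$ on $S$ has rate $\ln2$ and expected empirical risk $L_\mu(w_\mu)-\E(T_n)_-/n$. An optimal compressor of this rate does at least as well on $S$, and its population risk is at least $L_\mu(w_\mu)$. Thus (b) gives
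\[
\E(T_n)_-\le C\qquad\text{for every } n .
\]

Suppose that $u>0$, and take $n=\lceil64C^2/u\rceil\le128C^2/u$. The centered sum $U=T_n-nm$ satisfies $\E U^4\le3n^2u^2+4B^2nu\le4n^2u^2$. By \eqref{eq:moment},
\[
C\ge\E(T_n)_-\ge\tfrac12\E|U|-nm\ge\tfrac14\sqrt{nu}-nm\ge2C-nm .
\]
Hence $nm\ge C$, and so $u\le128Cm$. The last inequality also holds when $u=0$. Therefore $\E A^2\le129Cm$.

We now pass from this Bernstein condition to mixability, following \cite{erven}. Set $\eta=1/(129C)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\E e^{-\eta A}\le1$. This holds for every $\mu$ and $w$.

Fix $w,w'$, and write $M(z)$ for the right side of \eqref{eq:mix}. Let $A'$ be defined as $A$, with $w'$ in place of $w$. By Jensen's inequality, for every $\mu$,
\[
\E_\mu[\ell(w_\mu,Z)-M(Z)]=\frac1\eta\,\E_\mu\ln\frac{e^{-\eta A}+e^{-\eta A'}}2\le0 .
\]
The minimax theorem for continuous payoffs on compact metric spaces gives a probability measure $\nu$ on $\mathcal W$ with $\int\ell(\cdot,z)\,d\nu\le M(z)$ for all $z$. The triples $(w,w',\nu)$ with this property form a compact set. By the Kuratowski--Ryll-Nardzewski selection theorem, $\nu$ can be chosen measurably in $(w,w')$. This proves (a). \qed

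\section{Proof of Theorem \ref{thm:half}}\label{app:half}

The least squares residual is independent of $(w^*,W)$. Every compressor therefore satisfies $w^*\to W\to\hW$. Replacing it by $P_{\hW|W}$ preserves both risks and does not increase the rate. Hence $D$ is the quadratic distortion-rate function of $W$. The infimum is attained, by tightness and lower semicontinuity.

Since $R_*=h(W)-\frac d2\ln(2\pi e\tau)$, the Shannon lower bound reads
\begin{equation}\label{eq:slb}
D(R)\ge d\tau e^{-2(R-R_*)/d}>0 .
\end{equation}
Fix $R>0$ and an optimal $\hW$. Write $D=D(R)$, and write the slope in \eqref{eq:slope} as $s=2t$.

\paragraph{Step 1: the slope is at least $2D/d$.}
Let $U=W-\hW+\sqrt a\,G$, where $a>0$ and $G\sim\mathcal N(0,I_d)$ is independent of the rest. The Gaussian maximum entropy bound gives $I(W;U|\hW)\le r$, where $r=\frac d2\ln(1+D/(da))$. The estimate $\hW+\frac{D}{D+da}U$ has rate $R+r$ and distortion $De^{-2r/d}$. By \eqref{eq:slope}, $D-2tr\le De^{-2r/d}$. Letting $r\downarrow0$ gives
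\begin{equation}\label{eq:t}
t\ge D/d>0 .
\end{equation}

\paragraph{Step 2: the form of the optimal kernel.}
This step is classical \cite{csiszar}. By \eqref{eq:slope}, every optimal compressor of rate $R$ minimizes $F=\E\|\hW-W\|^2/(2t)+I(W;\hW)$. For a probability measure $Q$ on $\mathbb R^d$, define
\[
f_Q(w)=-\ln\int e^{-\|w-y\|^2/(2t)}Q(dy),\qquad Q_w(dy)=e^{f_Q(w)-\|w-y\|^2/(2t)}Q(dy).
\]
For every kernel and every $Q$,
\[
F+\KL(P_{\hW}\|Q)=\E f_Q(W)+\E\,\KL(P_{\hW|W}\|Q_W).
\]
In particular, the kernel $w\mapsto Q_w$ has $F\le\E f_Q(W)$. It follows that a minimizer of $F$ has $P_{\hW|W}=Q_W$ for $Q=P_{\hW}$, and that this $Q$ minimizes $\E f_Q(W)$.

The function $-\ln$ is strictly convex and $W$ has a positive density, so the minimizing function $f_Q$ is unique. Gaussian convolution is injective, so $Q$ is unique as well. This proves uniqueness of the joint law.

\paragraph{Step 3: degrees of freedom.}
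Let $m(w)$ be the mean of $Q_w$, and put
\[
v=\E\|\hW-m(W)\|^2,\qquad \df=v/t .
\]
Then $D=\E\|W-m(W)\|^2+v$. Together with \eqref{eq:t}, this gives
\begin{equation}\label{eq:bias}
0\le\df\le d,\qquad \E\|W-m(W)\|^2=D-t\,\df\le\frac{d-\df}{d}\,D .
\end{equation}

The function $m$ is smooth, and its Jacobian at $w$ is the covariance matrix of $Q_w$ divided by $t$. The diagonal entries are nonnegative and integrable, and their expected sum is $\df$. Stein's identity \cite{stein}, applied given $w^*$, yields $\E\langle m(W),W-w^*\rangle=\tau\,\df$. Also $\E\langle W,W-w^*\rangle=\tau d$. Hence
\begin{equation}\label{eq:cross}
\E\langle W-\hW,W-w^*\rangle=\E\big\langle W-m(W),\,W-\E[w^*|W]\big\rangle=\tau(d-\df).
\end{equation}
Expanding $\|\hW-w^*\|^2$ around $W$, and using $\gen(W)=2d\tau$, we obtain
\begin{equation}\label{eq:change}
\E[L_\mu(\hW)-L_\mu(W)]=D-2\tau(d-\df),\qquad\gen(\hW)=2\tau\,\df .
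\end{equation}

For $R=0$, the unique optimum is the constant $\hW=\E W$. Relations \eqref{eq:bias}--\eqref{eq:change} then hold with $m\equiv\E W$ and $\df=0$.

\paragraph{Step 4: proof of \eqref{eq:lingen}.}
Let $R>0$, and let $\hW'$ be a conditionally independent copy of $\hW$ given $W$. The average $(\hW+\hW')/2$ has rate $2R$ and distortion $D-v/2$. By \eqref{eq:slope}, $D-v/2\ge D-2tR$, so $\df\le4R$. Now use \eqref{eq:bias} and \eqref{eq:change}.

\paragraph{Step 5: proof of \eqref{eq:half}.}
By orthogonality, $\E\|W-\E[w^*|W]\|^2=d\tau(1-\kappa)$. Apply the Cauchy--Schwarz inequality to \eqref{eq:cross}, and use \eqref{eq:bias}:
\[
\tau^2(d-\df)^2\le\frac{d-\df}{d}\,D\cdot d\tau(1-\kappa).
\]
Thus $\tau(d-\df)\le(1-\kappa)D$. Substituting in \eqref{eq:change} proves \eqref{eq:half}.

\paragraph{Step 6: equality for $R\ge R_*$.}
Put $t_0=\tau e^{-2(R-R_*)/d}\le\tau$. With independent standard Gaussian vectors $G_1,G_2$, write
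\[
W=U+\sqrt{t_0}\,G_2,\qquad U=w^*+\sqrt{\tau-t_0}\,G_1 .
\]
Then $I(W;U)=R$ and $\E\|W-U\|^2=dt_0$, which meets \eqref{eq:slb}. So $D=dt_0$, and the optimal kernel is $P_{U|W}$.

Since $\E[W-U\,|\,w^*,W]=(t_0/\tau)(W-w^*)$, we have
\[
W-m(W)=(t_0/\tau)\,(W-\E[w^*|W]).
\]
Now \eqref{eq:cross} gives $\tau(d-\df)=(1-\kappa)D$, which is equality in \eqref{eq:half}. The last two assertions of the theorem follow because $D>0$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

We identify the limiting law of a random coordinate, in the spirit of \cite{weissman}.

Given $X$ and $w^*$, the error $W-w^*$ is $\mathcal N(0,\sigma^2(X^\top X)^{-1})$. For fixed $u$, the Wishart law implies that $u^\top(X^\top X)^{-1}u$ is distributed as $\|u\|^2/\chi^2_{n-d+1}$. Comparing characteristic functions, we may therefore realize $(w^*,W)$ as
\[
\sqrt d\,W=\sqrt d\,w^*+\sqrt T\,G,\qquad T=\sigma^2d/\chi^2_{n-d+1},
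\]
where $w^*$, $T$ and $G\sim\mathcal N(0,I_d)$ are independent. Moreover, $T\to\tau_\infty$ in $L^2$.

Let $j$ be an independent uniform index, and put $(\theta_d,V_d,\hat V_d)=\sqrt d\,(w_j^*,W_j,\hW_j)$. Then $\E\|\hW-W\|^2=\E(\hat V_d-V_d)^2$. Given $T$, the coordinates of $W$ are i.i.d. Together with $T\to W\to\hW$, this gives
\begin{equation}\label{eq:single}
I(V_d;\hat V_d|T)\le\frac1d\sum_{i=1}^dI(W_i;\hW_i|T)\le\frac1dI(W;\hW|T)\le\frac1dI(W;\hW).
\end{equation}

\paragraph{Lower bound on the distortion.}
Take any subsequence with bounded distortion. By tightness, $(T,V_d,\hat V_d)$ converges in law along a further subsequence to $(\tau_\infty,V,\hat V)$, with $V$ as in \eqref{eq:scalar}.

The left side of \eqref{eq:single} is the divergence of the law of $(T,V_d,\hat V_d)$ from that of $(T,\theta'+\sqrt T\,G',\hat V_d)$. Here $\theta'\sim\pi$ and $G'\sim\mathcal N(0,1)$ are drawn independently of everything else. In the limit of the second law, the last two components are independent. Joint lower semicontinuity of the divergence gives $I(V;\hat V)\le r$. By Fatou's lemma,
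\[
D_1(r)\le\E(\hat V-V)^2\le\liminf\E(\hat V_d-V_d)^2 .
\]

\paragraph{Convergence of the risk.}
Suppose that the distortion tends to $D_1(r)$. Then every limit $(V,\hat V)$ is the unique optimal pair of the scalar model. Define
\[
\phi(u,x)=\E[\sqrt u\,G'\mid\theta'+\sqrt u\,G'=x],
\]
which is continuous on $(0,\infty)\times\mathbb R$. Given $T$, the pairs $(w_i^*,W_i)$ are i.i.d., and the compressor sees only $W$. Hence
\[
\E[L_\mu(\hW)-L_\mu(W)]=\E(\hat V_d-V_d)^2+2\,\E[(\hat V_d-V_d)\,\phi(T,V_d)].
\]
By Jensen's inequality, $\E\phi(T,V_d)^4\le3\E T^2$. The product in the last term is therefore bounded in $L^{4/3}$, and so it is uniformly integrable. The right side converges to the same expression for the optimal scalar pair, which is $\Delta_1(r)$. The statement about its sign is Theorem \ref{thm:half}.

\paragraph{Existence.}
For $r=0$, take $\hW=\E W$. For $r>0$, apply the optimal scalar kernel $x\mapsto Q_x$ of Appendix \ref{app:half} independently to each coordinate of $\sqrt d\,W$, and divide the result by $\sqrt d$. Then $I(W;\hW)/d\le\E\,\KL(Q_{V_d}\|Q)$.

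The functions $\KL(Q_x\|Q)$ and $\int(y-x)^2Q_x(dy)/(2t)$ are continuous and nonnegative. Their sum is $f_Q(x)\le\int(y-x)^2Q(dy)/(2t)$, so both grow at most quadratically. Since $V_d\to V$ in law and $\E V_d^2\to\E V^2$, their expectations converge. Thus $\limsup I(W;\hW)/d\le r$, and the distortion tends to $D_1(r)$. \qed

\section{Proof of Proposition \ref{prop:kmeans}}\label{app:kmeans}

Let $\mathcal Z=\{e_1,\dots,e_K\}$ be the standard basis of $\mathbb R^K$, let $\mathcal W$ be the closed unit ball, and let $\ell(w,z)=\|w-z\|^2$. The function $e^{-\ell/8}$ is concave in $w$, so the loss is $1/8$-mixable. Let $\mu$ be uniform on a uniformly random pair $\{e_i,e_j\}$, and write $\theta=(e_i+e_j)/2$ for its mean.

Consider the compressor that outputs one half of the most frequent sample point, with ties broken arbitrarily. It takes at most $K$ values. If $\hat p$ is the frequency of $e_i$ in $S$, its empirical risk is $\frac34-|\hat p-\frac12|$. By \eqref{eq:moment}, every minimizer therefore has
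\[
\E L_S(\hW)\le\frac34-\frac1{4\sqrt n}.
\]

Now let $\hW$ be any compressor with at most $K$ values, and let $\theta'$ be a conditionally independent copy of $\theta$ given $\hW$. Then
\[
\Pr(\theta=\theta')=\sum_{w,x}\Pr(\theta=x)\Pr(\hW=w|\theta=x)\Pr(\theta=x|\hW=w)\le K\Big/\binom K2=\frac2n .
\]
Also $\langle\theta,\theta'\rangle\le\frac14+\frac14\mathbf 1\{\theta=\theta'\}$. Since $L_\mu(w)=1-2\langle w,\theta\rangle+\|w\|^2$,
\[
\E L_\mu(\hW)\ge1-\E\big\|\E[\theta|\hW]\big\|^2=1-\E\langle\theta,\theta'\rangle\ge\frac34-\frac1{2n}.
\]
For a minimizer, $\gen(\hW)\ge\frac1{4\sqrt n}-\frac1{2n}\ge\frac1{8\sqrt n}$ when $n\ge16$. \qed

\end{document}
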